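# The Price of a Single Stepsize for Unprojected Linear TD(0): The Optimal Fast Rate on a Trajectory Is $\tau(\log T)^{1/3}/(\omega T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast unprojected linear TD(0) can converge along one Markov trajectory when its stepsizes depend on neither the curvature $\omega$ nor the horizon $T$. Lee and Orabona (2026) obtained the fast rate $O(\tau^2\log^2T/(\omega T))$, where $\tau$ is the mixing time. With independent samples, no logarithm is needed. We prove that on a trajectory the logarithm cannot be removed. For each fixed discount factor, the best rate over all deterministic stepsizes in $[0,1]$ and all weighted averages of the iterates is $\Theta(\tau(\log T)^{1/3}/(\omega T))$, and a cyclic schedule attains it. For non-increasing schedules the best rate is $\Theta(\tau\log T/(\omega T))$. The same is true for schedules that also have the robust rate $\widetilde O(1/\sqrt T)$, so no single schedule has both the robust rate and the best fast rate. The exponent $1/3$ comes from a reverse maximal inequality for the averaging weights.

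## 1 Introduction

Temporal-difference (TD) learning with linear features is the basic algorithm for policy evaluation in large state spaces (Sutton, 1988; Tsitsiklis and Van Roy, 1997). Its finite-time theory has two regimes. The *robust* rate $\widetilde O(1/\sqrt T)$ holds for any curvature, and the *fast* rate $\widetilde O(1/(\omega T))$ is better when the curvature $\omega$ is not too small.

A user rarely knows $\omega$, or how long the algorithm will run. Lee and Orabona (2026) showed that neither is needed. On a single trajectory with mixing time $\tau$, the schedule $\eta_t\propto1/(\tau\sqrt t\log t)$ with Polyak–Ruppert averaging gives both rates, without projections. We ask how far their fast rate can be improved by changing the schedule and the average.

**The price of a single stepsize.** Write a fast rate as $B_T/(\omega T)$ and call $B_T$ its *price*. With independent transitions, a constant stepsize has a bounded price. On a trajectory, the price is also bounded if $T$ is known in advance. One might therefore expect the logarithms to come from the analysis. We show that they are necessary, and we find their exact order.

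| Setting | Price $B_T$ | Reference |
|---|---|---|
| Independent transitions | $O(1)$ | known; see Section 5 |
| Trajectory, Lee–Orabona schedule | $O(\tau^2\log^2T)$ | Lee and Orabona (2026) |
| Trajectory, best schedule | $\Theta(\tau(\log T)^{1/3})$ | this paper |
| Trajectory, best non-increasing schedule | $\Theta(\tau\log T)$ | this paper |
| Trajectory, best schedule with the robust rate | $\Theta(\tau\log T)$ | this paper |

Here the discount factor and the confidence level are fixed. Upper bounds hold for all large $T$, and lower bounds for infinitely many $T$.

**Our approach: a maximal function of the averaging weights.** Two effects pull the stepsizes in opposite directions.

- Noise from early steps persists in directions of low curvature. To erase it in time, the schedule needs many steps much larger than $1/\sqrt t$.
- On a trajectory, consecutive large steps bias the iterates. The averaged iterates must therefore follow much smaller steps.

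A schedule can meet both demands by alternating between large and small steps. Each passage from large to small, however, wastes samples at some value of the curvature. We measure the total waste with a Hardy–Littlewood maximal function. The optimal schedule spreads this waste over many curvature scales.

## 2 Related Work

Bhandari et al. (2018) proved robust and fast rates for projected TD(0) with Markovian data. Srikant and Ying (2019) and Durmus et al. (2025) obtained fast rates without projections, using stepsizes that depend on the curvature. For independent samples, curvature-free constant stepsizes were analyzed by Lakshminarayanan and Szepesvári (2018) and Kobeissi and Berthier (2026). Patil et al. (2023) and Samsonov et al. (2024) carry such results to trajectories by dropping data, at a logarithmic cost. Y. Li et al. (2026) use exponentially decaying stepsizes.

Known lower bounds for policy evaluation and Markovian regression have order $1/T$ (G. Li et al., 2024; Nagaraj et al., 2020). Sarkar et al. (2026) show that linear dependence on $\tau$ is optimal for SGD under the Polyak–Łojasiewicz condition.

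The cost of an unknown horizon has been studied for SGD. Kornowski and Shamir (2026) determine it for the last iterate on convex Lipschitz functions. Ou and Wang (2026) prove a logarithmic loss for the uniform average with inverse-square-root steps. R. Li et al. (2026) show that a time-uniform rate $h(T)/\sqrt T$ on smooth convex objectives requires a reciprocal-square summability condition on $h$. The sum in our Lemma B.1 is of the same kind. That mechanism alone gives no lower bound on the price, because it is also present with independent samples.

We use several existing ideas.

- Markovian noise causes a bias proportional to the stepsize (Nagaraj et al., 2020; Huo et al., 2023).
- Lemma B.3 adapts the proof of Stein's (1969) converse to the $L\log L$ maximal inequality.
- Our schedule combines geometric step decay (Ge et al., 2019) with averaging at the ends of cycles (Izmailov et al., 2018).
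- Appendix C conditions on a lagged iterate, as do Bhandari et al. (2018) and Srikant and Ying (2019).

## 3 Setting and Assumptions

Fix a discount factor $\gamma\in(0,1)$ and a number $\tau\ge1$. An *instance* consists of a finite irreducible aperiodic chain $(s_t)$ with any initial law, a reward $r(s,s')$, and features $\phi(s)\in\mathbb R^d$ of any dimension. Let $Z_t=(s_t,s_{t+1})$ have kernel $P_Z$ and stationary law $\pi_Z$, and let $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. For $z=(s,s')$, put
$$A_z=\phi(s)(\phi(s)-\gamma\phi(s'))^\top,\qquad A=\mathbb E_{\pi_Z}A_z,\qquad \Sigma=\mathbb E_{\pi_Z}\phi(s)\phi(s)^\top .$$
The TD fixed point solves $A\theta^*=\mathbb E_{\pi_Z}[r(s,s')\phi(s)]$.

**Assumption 3.1.** We have $\Sigma\succ0$, $\|\phi\|\le1$, $|r|\le1$, $\|\theta^*\|\le1$, and
$$\sup_z\|P_Z^k(z,\cdot)-\pi_Z\|_{\rm TV}\le4\cdot2^{-k/\tau}\qquad(k\ge0).\tag{1}$$

This is the setting of Lee and Orabona (2026), with their scale parameters normalized to one. TD(0) is the recursion
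$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=r(Z_t)\phi(s_t)-A_{Z_t}\theta_t .$$
We use the same potential (Liu and Olshevsky, 2021) and the same curvature:
$$f(\theta)=F(\theta-\theta^*),\qquad F(x)=x^\top Ax,\qquad\omega=(1-\gamma)\lambda_{\min}(\Sigma).$$
With $\|x\|_\Sigma^2=x^\top\Sigma x$, we have
$$\omega\|x\|^2\le(1-\gamma)\|x\|_\Sigma^2\le F(x),\qquad|y^\top Ax|\le2\|y\|_\Sigma\|x\|_\Sigma,\qquad\|Ax\|^2\le\mathbb E_{\pi_Z}\|A_zx\|^2\le2F(x).\tag{2}$$
The first two statements follow from Cauchy–Schwarz. For the third, put $v=\phi(s)^\top x$ and $v'=\phi(s')^\top x$, and use $\mathbb E(v-\gamma v')^2\le2\mathbb Ev(v-\gamma v')$.

**Plans and their price.** A *plan* consists of deterministic stepsizes $\eta_t\in[0,1]$ and, for each $T$, a deterministic probability vector $(w_{T,0},\dots,w_{T,T})$. Its output is $\hat\theta_T=\sum_kw_{T,k}\theta_k$. Plans include the last iterate, Polyak–Ruppert and tail averages, and data dropping (zero stepsizes). A plan may depend on $\gamma$, $\tau$ and the confidence parameter $\delta$.

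For an instance, let $q_T$ be the least $q\ge 0$ with $\mathbb P(f(\hat\theta_T)>q)\le\delta$. The *price* and the *robust error* of the plan are
$$B_T=\sup\ \omega Tq_T,\qquad\mathcal R_T=\sup\ q_T,$$
where the suprema run over all instances satisfying Assumption 3.1.

We write $S_k=\sum_{t<k}\eta_t$ and $w_k=w_{T,k}$. The positive constants $c,C$ are absolute, and $C_\gamma$ depends only on $\gamma$. All three may change from line to line.

## 4 Main Results

We first give lower bounds for all plans, and then two plans that match them.

### 4.1 Lower Bounds for Every Schedule and Every Average

**Theorem 4.1 (Lower bounds).** Let $0<\delta\le1/400$. Every plan has the following properties.

1. $\displaystyle\limsup_{T\to\infty}B_T/(\log T)^{1/3}\ge c(1-\gamma)\tau$.
2. If $(\eta_t)$ is non-increasing, then $\displaystyle\limsup_{T\to\infty}B_T/\log T\ge c(1-\gamma)\tau$.
3. If $\mathcal R_T=O((\log T)^K/\sqrt T)$ for some $K\ge0$, then $\displaystyle\limsup_{T\to\infty}B_T/\log T\ge c(1-\gamma)\tau/(K+1)$.
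4. If $B_T=O((\log T)^{1/3})$, then $\mathcal R_T\ge\exp\big(\Omega((\log T)^{2/3})\big)/\sqrt T$.

The complete proof is in Appendices A and B.

**Proof Sketch.** Take $\tau=1$ and suppose the price is about $B$. Place iterate $k$ at the point $S_k$. The weights become a probability measure $W_T$ on the half-line, with median $U_T$.

An instance of curvature about $1/h$ remembers each step over a distance about $h$. Requiring that old noise be forgotten at every horizon gives
$$\log(U_T/\sqrt T)\gtrsim(\log T)/B .$$
Next, the bias on a two-state chain forces most of $W_T$ into $\sqrt T\,e^{O(B)}$ unit intervals. So $W_T$ is concentrated on a small part of a long range. By Stein's argument, its maximal function has integral at least of order $\log(U_T/\sqrt T)-O(B)$.

The same integral is $O(\sqrt{B\log T})$, because the variance must be small at each of $O(\log T)$ dyadic curvatures. Hence
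$$(\log T)/B\lesssim\sqrt{B\log T}+B,$$
which gives $B^3\gtrsim\log T$.

### 4.2 Matching Schedules

*Epoch* $n$ consists of the steps $N\le t<2N$, where $N=2^n$. At time $T$, both plans below use the last completed epoch, so that $2N\le T<4N$.

**The staggered plan.** For $t<2^{64}$, take $\eta_t=\frac12(t+1)^{-1/2}$. For $n\ge64$, let $G$ be the largest power of two with $G^3\le n/8$, and put
$$L=G^2,\qquad\eta^+=N^{-1/2}\,2^{n^{2/3}/40},\qquad\eta^-=2^{-L}\eta^+ .$$
Cut the epoch into $G$ consecutive *groups* of equal length, indexed by $j=0,\dots,G-1$. Cut group $j$ into $4^{Lj}$ *cycles* of equal length. Within each cycle:

- the first quarter uses $\eta^+$;
- the second quarter has $L$ stages of equal length, with stepsizes $\eta^+/2,\eta^+/4,\dots,\eta^+/2^L$;
- the second half uses $\eta^-$.

The output is the uniform average of the $N/4$ iterates produced by the last quarters of the cycles. This plan uses none of $\omega,\tau,\gamma,\delta$.

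**The decreasing plan.** Use $\eta_t=\frac12(\tau N)^{-1/2}$ throughout epoch $n$, with $\eta_0=\eta_1$. Output the mean of $\theta_N,\dots,\theta_{2N-1}$.

**Theorem 4.2 (Upper bounds).** There is $T_0=T_0(\gamma,\tau)$ such that, for every instance satisfying Assumption 3.1 and every $T\ge T_0$:

1. the staggered plan satisfies $\displaystyle\mathbb Ef(\hat\theta_T)\le\frac C{1-\gamma}\cdot\frac{\tau(\log T)^{1/3}}{\omega T}$;
2. the decreasing plan satisfies $\displaystyle\mathbb Ef(\hat\theta_T)\le C\log T\cdot\min\Big\{\sqrt{\frac\tau T},\ \frac\tau{\omega T}\Big\}$.

The threshold $T_0$ does not depend on $\omega$ or $d$. By Markov's inequality, these bounds match parts 1–3 of Theorem 4.1 for fixed $\gamma$ and $\delta$. The complete proof is in Appendices C and D.

**Proof Sketch.** Consider the staggered plan. Because $\eta^+\sqrt N$ grows with $n$, the noise left by all earlier epochs is only $O(n^{1/3})$ times the noise of the current epoch. The long runs of small steps remove the Markovian bias.

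For a given curvature, a cycle uses its samples efficiently unless the memory of the recursion is comparable to the descent from $\eta^+$ to $\eta^-$. In that case the cycle loses a factor $L$. The cycle lengths are so far apart that this happens in at most one of the $G$ groups. The total loss is therefore of order $L/G\asymp n^{1/3}$.

## 5 Detailed Comparison with Prior Results

**Prior work on fast rates.** For fixed $\delta$, the schedule of Lee and Orabona (2026) has $B_T=O(\tau^2\log^2T)$ and $\mathcal R_T=O(\tau\log T/\sqrt T)$. Their general theorem allows any non-increasing square-summable schedule, which can lower $\log^2T$ to $\log T(\log\log T)^2$. They leave open whether the second factor of $\tau$ is needed when no data are dropped and $\omega$ is unknown.

Theorem 4.2 shows that $\tau\log T$ suffices for large $T$, with stepsizes that are not square summable. Theorem 4.1 shows that this is the limit for any plan that keeps either their monotonicity or their robust rate.

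Our upper bounds are weaker than theirs in two respects. They hold in expectation at each $T$, while theirs hold with high probability for all $T$ at once. They also need a burn-in $T_0$, which we do not quantify. In addition, we leave the optimal dependence on $1-\gamma$ open.

**Prior work on independent samples.** The following standard calculation shows that Theorem 4.1 needs Markovian data. Let the $Z_t$ be independent with law $\pi_Z$, take $\eta_t=1/4$, and put $e_t=\theta_t-\theta^*$. By (2), $\mathbb E\|g_t\|^2\le18+4\mathbb EF(e_t)$. Expanding $\|e_{t+1}\|^2$ and summing gives
$$\mathbb E\|e_T\|^2+\tfrac14\sum_{t<T}\mathbb EF(e_t)\le CT .$$
For the mean $\bar e$ of $e_0,\dots,e_{T-1}$, we have $TA\bar e=4(e_0-e_T)+\sum_{t<T}(g_t+Ae_t)$, and the last sum is a martingale. Hence $\mathbb EF(\bar e)\le\mathbb E\|A\bar e\|^2/\omega\le C/(\omega T)$.

**Prior work on lower bounds.** Statistical lower bounds cannot give an unbounded price. If $T$ is known, the theorem of Lee and Orabona with stepsizes of order $1/(\tau\sqrt T)$ up to time $T$ has no logarithm. Restarting from $\theta_0$ at powers of two then removes the logarithm at each $T$.

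Theorem 4.1 is therefore a statement about the unmodified TD(0) recursion. It does not cover random or data-dependent stepsizes, or negative weights, and its hard instances depend on $T$. The staggered plan shows that the exponent $1/3$ is exact; it is not meant for practical use.

## Appendix A. Two Families of Hard Instances

In Appendices A and B, fix a plan and $\delta\le1/400$, and put
$$\varepsilon_T^2=\frac{B_T}{(1-\gamma)T}.$$

### A.1 Initial error and noise at every curvature

Let $\ell$ be an integer with $1\le\ell\le\tau$. *Block* $j$ consists of the times $j\ell\le t<(j+1)\ell$. Define
$$\alpha_j=\min\{1,\ S_{(j+1)\ell}-S_{j\ell}\},\qquad u_j=\sum_{i<j}\alpha_i .$$
The *position* of iterate $k$ is $u_{\lfloor k/\ell\rfloor}$. Let $W_T$ be the probability measure that puts mass $w_k$ at this position. For $\ell=1$ we have $\alpha_t=\eta_t$, and the position is $S_k$.

**Lemma A.1.** For all $T\ge1$ and $h\ge1$,
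$$W_T([0,h])^2+\sum_j\alpha_j^2\,W_T([u_{j+1},u_{j+1}+h])^2\le C\min\{\varepsilon_T^2h^2,\ \mathcal R_Th\}.$$

*Proof.* **The chain.** Let $d=\lceil8h\rceil$ and $p=1-2^{-1/\ell}\le1/2$. The states are a state $o$ and the triples $(i,\sigma,\varrho)\in\{1,\dots,d\}\times\{\pm1\}^2$. Every state moves to $o$ with probability $p$. Otherwise, $o$ moves to a uniform triple, and $(i,\sigma,\varrho)$ moves to $(i,\sigma,-\varrho)$.

Call a visit to $o$ a *reset*, and a maximal run of times without a reset an *excursion*. Coupling two copies at a common reset bounds the left side of (1) by $(1-p)^{k-1}\le2\cdot2^{-k/\tau}$.

Start the chain in stationarity. Resets then occur independently, with probability $p$ at each time. Given the resets, the excursions have independent uniform labels $i$ and signs $\sigma$.

Let $\mathbf 1_i$ be the $i$th basis vector. Put $\phi(o)=0$ and $r(o,\cdot)=0$. For $s=(i,\sigma,\varrho)$, put
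$$\phi(s)=\tfrac12\varrho\mathbf 1_i,\qquad r(s,s')=y\,(\phi(s)-\gamma\phi(s'))^\top\mathbf 1_i .$$
In version I we take $y=d^{-1/2}$, so every coordinate of $\theta^*$ is $d^{-1/2}$. In version II we take $y=\sigma$, so $\theta^*=0$. Both versions satisfy Assumption 3.1.

A step with label $i$ changes only coordinate $i$:
$$\theta^{(i)}\leftarrow\theta^{(i)}+\eta_t\kappa_t(y-\theta^{(i)}),$$
where $\kappa_t=1/4$ if $s_{t+1}=o$ and $\kappa_t=(1+\gamma)/4$ otherwise. Thus $A$ is diagonal and $A\succeq\Sigma\succeq I/(8d)$. In both versions, with probability at least $1-\delta$,
$$\|\hat\theta_T-\theta^*\|^2\le C\min\{\varepsilon_T^2h^2,\ \mathcal R_Th\}.\tag{3}$$

**Damping.** Take a set of blocks with $\sum\alpha_j\le2h$. Let $\Pi^{(i)}$ be the product of $1-\eta_t\kappa_t$ over the times in these blocks that have label $i$. The factors from block $j$ multiply to at least $1-\alpha_j$. On average, a block meets at most $1+\ell p\le2$ excursions, so it contains label $i$ with probability at most $2/d$. Therefore
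$$\mathbb E\Pi^{(i)}\ge1-4h/d\ge1/2.\tag{4}$$

**Version I.** Apply (4) to the blocks $j\le T$ with $u_j\le h$. All coordinates of all errors $\theta_k-\theta^*$ are non-positive, so
$$\|\hat\theta_T-\theta^*\|\ge W_T([0,h])\cdot\frac1d\sum_i\Pi^{(i)}.$$
By Lemma E.1(a), the last average is at least $1/4$ with probability at least $1/4$. Comparing with (3) bounds the first term of the lemma.

**Version II.** We have $\hat\theta_T=\sum_x\sigma_xa_x\mathbf 1_{i_x}$, where $x$ runs over the excursions and the coefficients $a_x\ge0$ do not depend on the signs.

Let $E_j$ be the event that block $j$ has no reset and, if $j\ge1$, block $j-1$ has at least one. Then $\mathbb P(E_j)\ge1/4$. On $E_j$, block $j$ lies in a single excursion $x$, and different such blocks lie in different excursions.

For $k\ge(j+1)\ell$, the coefficient of $\sigma_x$ in $\theta_k$ is
$$\Big(1-\prod_{t\in x,\ t<k}(1-\eta_t\kappa_t)\Big)\prod_{t}{}^{\prime}\,(1-\eta_t\kappa_t),$$
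where the second product runs over the times $t<k$ in later excursions with the same label. The first factor is at least $1-e^{-\alpha_j/4}\ge\alpha_j/5$.

Let $\Pi_j$ be the second product, taken instead over all blocks $j<j'\le T$ with $u_{j'}\le u_{j+1}+h$. Later resets and labels are independent of $E_j$ and of $i_x$, so the proof of (4) gives $\mathbb E[\Pi_j\mid E_j]\ge1/2$. If $\alpha_j>0$, every iterate with position at least $u_{j+1}$ has $k\ge(j+1)\ell$. Hence
$$\sum_xa_x^2\ge\frac1{25}\sum_j\alpha_j^2\,W_T([u_{j+1},u_{j+1}+h])^2\cdot 1_{E_j}\Pi_j^2 .$$
Each variable $1_{E_j}\Pi_j^2$ lies in $[0,1]$ and has mean at least $1/16$. Apply Lemma E.1(a) to their weighted average, and then Lemma E.1(b) to the signs. With probability at least $\frac1{32}\cdot\frac1{12}>\delta$, the quantity $\|\hat\theta_T\|^2$ is at least $1/1600$ times the sum in the lemma. Comparing with (3) finishes the proof. ∎

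### A.2 Markovian bias

**Lemma A.2.** For all $T\ge1$,
$$\sum_kw_k\sum_{j<t<k}4^{j-t}\eta_j\eta_t\,e^{-(S_k-S_{t+1})}\le C_\gamma\varepsilon_T .$$

*Proof.* Take two states, with the two basis vectors of $\mathbb R^2$ as features. At each step, the chain switches state with probability $1/4$. The reward is $3/4$ for a switch and $-1/4$ otherwise. Assumption 3.1 holds, $\theta^*=0$, and $\omega=\beta/2$, where $\beta=1-\gamma$.

Let $X_t$ be the coordinate of $\theta_t$ at the current state, and let $Y_t$ be the other coordinate. Both are bounded by $1/\beta$ in absolute value. Writing $\mathbb E_t$ for expectation given $s_0,\dots,s_t$,
$$\begin{aligned}\mathbb E_tX_{t+1}&=\tfrac34(1-\beta\eta_t)X_t+\tfrac14Y_t-\tfrac3{16}\eta_t,\\ \mathbb E_tY_{t+1}&=\tfrac14(1-\eta_t)X_t+\tfrac14(3+\gamma\eta_t)Y_t+\tfrac3{16}\eta_t.\end{aligned}\tag{5}$$
In the coordinates $M=X+Y$ and $V=Y-X$, this reads
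$$\begin{aligned}\mathbb E_tM_{t+1}&=(1-\tfrac\beta2\eta_t)M_t+\tfrac{1+\beta}4\eta_tV_t,\\ \mathbb E_tV_{t+1}&=\rho_tV_t+\tfrac\beta4\eta_tM_t+\tfrac38\eta_t,\end{aligned}\tag{6}$$
where $\rho_t=\frac12+\frac{1-2\beta}4\eta_t\in[\frac14,\frac34]$.

**The mean.** All coefficients in (6) are nonnegative, and $M_0=V_0=0$. Hence
$$\mathbb EV_t\ge\sum_{j<t}4^{j-t}\eta_j,\qquad\mathbb EM_k\ge\frac14\sum_{t<k}\eta_te^{-(S_k-S_{t+1})}\,\mathbb EV_t .$$
So it suffices to show that $\hat M=\sum_kw_kM_k$ has mean at most $C_\gamma\varepsilon_T$. Since $f(\hat\theta_T)\ge\omega\hat M^2/2$, we have $|\hat M|\le C_\gamma\varepsilon_T$ with probability at least $1-\delta$. By Chebyshev's inequality, it remains to prove $\operatorname{Var}\hat M\le C_\gamma\varepsilon_T^2$.

**The variance.** Let $a_t$ and $a_t'$ be the responses of $\sum_{k\ge t}w_kM_k$ to a unit change of $M_t$ and of $V_t$, respectively, under the linear part of (6). These numbers are deterministic and nonnegative, and
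$$\hat M-\mathbb E\hat M=\sum_t\big[a_{t+1}(M_{t+1}-\mathbb E_tM_{t+1})+a'_{t+1}(V_{t+1}-\mathbb E_tV_{t+1})\big].$$
The two martingale differences are bounded by $C_\gamma\eta_t$ and $C_\gamma$. By (6), $a_t'\le\frac12\eta_ta_{t+1}+\frac34a'_{t+1}$, so $\sum_t(a_t')^2\le4\sum_t\eta_t^2a_{t+1}^2$. It follows that $\operatorname{Var}\hat M\le C_\gamma\sum_t\eta_t^2a_{t+1}^2$.

The matrix in (5) has nonnegative entries and row sums at most $1-\beta\eta_t/4$. Taking $\ell=1$ in the definition of $W_T$, we get
$$a_{t+1}\le\sum_{k>t}w_ke^{-\beta(S_k-S_{t+1})/4}\le\sum_{h=1}^\infty e^{-\beta(h-1)/4}\,W_T([S_{t+1},S_{t+1}+h]).$$
Minkowski's inequality and Lemma A.1 now give $\sum_t\eta_t^2a_{t+1}^2\le C_\gamma\varepsilon_T^2$. ∎

## Appendix B. Lower Bounds: Proof of Theorem 4.1

There is nothing to prove unless $B_T=O(\log T)$, so we assume this and take $T$ large. Unless stated otherwise, $\ell=\lfloor\tau\rfloor$. Put
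$$b_T=\frac{T\varepsilon_T^2}\ell=\frac{B_T}{(1-\gamma)\ell}.$$
Let $U_T$ be the smallest median of $W_T$. Note that $U_T\le S_T\le T$.

### B.1 A small price pushes the weights far out

**Lemma B.1.** For all large $T$,
$$\log(\varepsilon_TU_T)\ge c\sum_{1\le n\le T^{1/3}}\frac1{n\,b_{\ell n}}-C\qquad\text{and}\qquad U_T\le CT\mathcal R_T .$$

*Proof.* Let $H(h)=1+\sum_{j:\,u_{j+1}\le h}\alpha_j^2$. Lemma A.1, applied with $2h$, gives for all $T,h\ge1$
$$W_T((h,2h])\le C\min\{\varepsilon_Th,\ \sqrt{\mathcal R_Th}\}\big/\sqrt{H(h)}.\tag{7}$$

Put $y_j=\alpha_j(1+\sum_{i\le j}\alpha_i^2)^{-1/2}$, and consider the horizon $\ell n$. Suppose $h\ge4$ and $W_{\ell n}((h,2h])>0$. Then the blocks with $u_{j+1}\in(h/2,h]$ have $j<n$, and their $\alpha_j$ sum to at least $h/2-1\ge h/4$. So their $y_j$ sum to at least $h/(4\sqrt{H(h)})$.

Sum (7) over those $h\in\{4,8,16,\dots\}$, and add the bound $W_{\ell n}([0,4])\le C\varepsilon_{\ell n}$. This gives
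$$1/\varepsilon_{\ell n}\le C\Big(1+\sum_{j<n}y_j\Big).$$
We have $(n\varepsilon_{\ell n})^2=nb_{\ell n}$ and $u_N\le N$. Hardy's inequality therefore gives, for every integer $N\ge 1$,
$$\sum_{n\le N}\frac1{nb_{\ell n}}\le C+C\sum_{j<N}y_j^2\le C+C\log H(N).\tag{8}$$

Take $N=\lfloor T^{1/3}\rfloor$. By Lemma A.1, $W_T([0,N])\le C\varepsilon_TN\le1/4$. Summing (7) over the values $h=N,2N,4N,\dots$ below $U_T$ gives
$$1/4\le W_T((N,U_T])\le C\varepsilon_TU_T/\sqrt{H(N)} .$$
Together with (8), this proves the first claim.

If $h\ge2$ and $W_T((h,2h])>0$, then Cauchy–Schwarz gives $H(h)\ge(h-1)^2/T$. So (7) yields $W_T((h,2h])\le C\sqrt{T\mathcal R_T/h}$. Summing over $h=U_T/2,U_T,2U_T,\dots$ gives $1/2\le C\sqrt{T\mathcal R_T/U_T}$. ∎

### B.2 The bias confines the weights to few intervals

A *cell* is an interval $[v,v+1)$ with $v$ a nonnegative integer.

**Lemma B.2.** For all large $T$, there is a set of at most $\sqrt T\exp(C_\gamma(1+\ell b_T))$ cells with $W_T$-mass at least $3/4$. If $(\eta_t)$ is non-increasing, then also $\eta_T\le C_\gamma\varepsilon_T$.

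*Proof.* We first place iterate $k$ at $S_k$ and use Lemma A.1 with $\ell=1$. Let $p_v$ be the total weight of the iterates with $S_k\in[v,v+1)$. For $v\ge5$ with $p_v>0$, consider the interval of times
$$\mathcal T_v=\{t:\ v-5\le S_t<v\}\subset[0,T).$$
Its stepsizes sum to a number $\Sigma_v\ge4$. Put
$$L_v=|\mathcal T_v|,\qquad H_v=\sum_{t\in\mathcal T_v}\eta_t^2,\qquad D_v=\sum_{j<t;\ j,t\in\mathcal T_v}4^{j-t}\eta_j\eta_t .$$
Each time belongs to at most five of the sets $\mathcal T_v$. If $t\in\mathcal T_v$ and $S_k\in[v,v+1)$, then $k>t$ and $S_k-S_{t+1}\le6$. Lemmas A.1 and A.2 therefore give
$$\sum_vL_v\le5T,\qquad\sum_vp_v^2H_v\le C\varepsilon_T^2,\qquad\sum_vp_vD_v\le C_\gamma\varepsilon_T .$$
The cells with $v<5$ have weight at most $C\varepsilon_T\le1/16$. Apply Markov's inequality under $(p_v)$ to $L_v/p_v$, $p_vH_v$ and $D_v$. We find cells of total weight at least $3/4$ on which
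$$L_v\le80Tp_v,\qquad p_vH_v\le C\varepsilon_T^2,\qquad D_v\le C_\gamma\varepsilon_T.\tag{9}$$

On these cells, $L_vH_v\le m:=\lceil CT\varepsilon_T^2\rceil$. Split $\mathcal T_v$ into at most $L_v/m+1$ runs of at most $m$ consecutive times. By Cauchy–Schwarz over the runs, and since $H_v\le\Sigma_v$,
$$\Sigma_v^2\le(L_v/m+1)(H_v+2\cdot4^mD_v)\le1+\Sigma_v+4^{m+1}L_vD_v .$$
As $\Sigma_v\ge4$, this forces $L_vD_v\ge4^{-m}$. By (9), $p_v\ge4^{-m}/(C_\gamma T\varepsilon_T)$. So the number of these cells is at most
$$C_\gamma T\varepsilon_T4^m\le\sqrt T\exp(C_\gamma(1+T\varepsilon_T^2)).$$

Now return to $\ell=\lfloor\tau\rfloor$. If $|S_k-S_{k'}|<1$, then the positions of $k$ and $k'$ differ by less than $2$. So the number of cells grows by a factor of at most three.

Finally, for non-increasing stepsizes, the terms with $t=j+1$ give $D_v\ge\frac14\eta_T(\Sigma_v-1)$. The second claim follows from (9). ∎

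### B.3 The maximal function

**Lemma B.3.** For all large $T$,
$$\log(U_T/\sqrt T)\le C\sqrt{b_T\log T}+C_\gamma(1+\ell b_T).$$

*Proof.* Let $n=\lfloor T/\ell\rfloor$. For $x\in[0,u_n)$, define
$$\Phi_h(x)=\frac{W_T([x+1,x+3h])}h,\qquad\Phi^*(x)=\max_{h\in\{1,2,4,\dots\},\ h\le T}\Phi_h(x).$$

**Upper bound on the integral.** Put $\alpha(x)=\alpha_j$ on $[u_j,u_{j+1})$. For $x$ in this interval, $[x+1,x+3h]\subset[u_{j+1},u_{j+1}+3h]$. Hence Lemma A.1 gives $\int\alpha\Phi_h^2\le C\varepsilon_T^2$ for each $h$. Also $\int1/\alpha\le n$. By Cauchy–Schwarz,
$$\int_0^{u_n}\Phi^*\le\Big(\int\frac1\alpha\Big)^{1/2}\Big(\sum_h\int\alpha\Phi_h^2\Big)^{1/2}\le C\sqrt{b_T\log T}.\tag{10}$$

**Lower bound on the integral.** Let $J$ be the number of cells in Lemma B.2, and suppose $3/U_T\le\lambda\le1/(8J)$. Those cells put mass at least $1/4$ on $[U_T,\infty)$. The ones with mass at most $\lambda$ carry at most $1/8$ in total.

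Consider the maximal dyadic intervals $Q$ of length at least one with $W_T(Q)>\lambda|Q|$, and keep those that meet $[U_T,\infty)$. They are disjoint and carry mass at least $1/8$. Maximality gives $W_T(Q)\le2\lambda|Q|$, so their total length is at least $1/(16\lambda)$.

For such an interval $Q=[q,q+h)$, we have $h<1/\lambda\le U_T/3$. Hence $[q-2h,q-h)\subset[0,u_n)$, and $\Phi_h>\lambda$ on this shifted interval. Apply Lemma E.2(b) to the intervals $[q-2h,q+h)$ and keep the left thirds of the selected ones. This shows that $\{\Phi^*>\lambda\}$ has length at least $1/(144\lambda)$. Integrating over $\lambda$,
$$\int_0^{u_n}\Phi^*\ge\frac1{144}\log\frac{U_T}{24J}.$$
This is trivially true if the range of $\lambda$ is empty. Combine it with (10) and the bound on $J$. ∎

### B.4 Proof of Theorem 4.1

Suppose that $b_T\le\kappa(\log T)^{1/3}$ for all large $T$. Lemmas B.1 and B.3 give
$$(c/\kappa-o(1))(\log T)^{2/3}\le\log(U_T/\sqrt T)\le(C\sqrt\kappa+o(1))(\log T)^{2/3}.$$
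Hence $\kappa\ge c$. Since $B_T=(1-\gamma)\ell b_T$ and $\ell\ge\tau/2$, part 1 follows. Part 4 follows from the left inequality and $\mathcal R_T\ge cU_T/T$.

Now suppose that $b_T\le\kappa\log T$ for all large $T$. Lemma B.1 gives
$$\varepsilon_TU_T\ge(\log T)^{c/\kappa-o(1)} .$$
For non-increasing stepsizes, Lemma B.2 gives $U_T\le S_T=O(\sqrt{T\log T})$. So $\varepsilon_TU_T=O(\log T)$ and $\kappa\ge c$, which is part 2.

Under the hypothesis of part 3, Lemma B.1 gives $\varepsilon_TU_T=O((\log T)^{K+1/2})$. So $\kappa\ge c/(K+1)$. ∎

## Appendix C. Markov Noise without Square Summability

Both plans of Section 4.2 satisfy
$$\eta_t\le1/2,\qquad\eta_t=t^{-1/2+o(1)} .$$
In Appendices C and D, the symbols $O(\cdot)$ and $o(\cdot)$ and the phrase "large $n$" are uniform over instances. They may depend on $\gamma$ and $\tau$.

Put $e_t=\theta_t-\theta^*$, $\tilde A_t=A-A_{Z_t}$ and $\xi_t=r(Z_t)\phi(s_t)-A_{Z_t}\theta^*$. Then $\|\xi_t\|\le3$, $\|\tilde A_t\|\le4$, and
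$$e_{t+1}=(I-\eta_tA)e_t+\eta_t\xi_t+\eta_t\tilde A_te_t .\tag{11}$$
Let $\Gamma_{j,k}=\prod_{j\le t<k}(I-\eta_tA)$. By (2), $\|(I-\eta_tA)x\|^2\le\|x\|^2-\eta_tF(x)$, so
$$\|\Gamma_{j,k}\|\le e^{-\omega(S_k-S_j)/2}.\tag{12}$$
By (1), for $j\le t$ the conditional means of $\xi_t$ and $\tilde A_t$ given $\mathcal F_j$ have norm at most $C2^{-(t-j)/\tau}$. Summing covariances gives, for deterministic matrices $M_t$,
$$\mathbb E\Big\|\sum_tM_t\xi_t\Big\|^2\le C\tau\sum_t\|M_t\|^2 .\tag{13}$$

In epoch $n$, use the lag $m=\lceil10\tau n\rceil$ and define
$$\mu_t=\mathbb E[\tilde A_te_t\mid\mathcal F_{t-m}],\qquad\zeta_t=\tilde A_te_t-\mu_t,\qquad x_k=\sum_{N\le t<k}\eta_t\Gamma_{t+1,k}\mu_t .$$

**Lemma C.1.** For all $t$,
$$\|e_t\|_{L^2}\le C\Big(\tau\sum_{j<t}\eta_j^2\Big)^{1/2}+O(1).\tag{14}$$
For large $n$, with $t$ ranging over epoch $n$, the following also hold.

(a) $\mathbb E\|\sum_tM_t\zeta_t\|^2\le N^{1/2+o(1)}\max_t\|M_t\|^2$ for deterministic matrices $M_t$.

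(b) $\sum_{k=N}^{2N}\mathbb EF(x_k)\le N^{o(1)}$.

(c) $\sum_t\mathbb E\|g_t\|^2\le CN$, and $\|\mu_t\|_{L^2}\le N^{-9}+C\sum_{j=t-m}^{t-1}2^{-(t-j)/\tau}\eta_j\|g_j\|_{L^2}$.

*Proof.* **A crude bound.** Put $\Delta_t=e_t-e_{t-m}$. Since $\|g_j\|\le3(1+\|e_j\|)$, on every path
$$\|\Delta_t\|\le\rho\,(1+\|e_{t-m}\|),$$
where $\rho=N^{-1/2+o(1)}$ is deterministic. By (1), for every vector $y$ and $i\in\{t,t+1\}$,
$$\mathbb E[(\phi(s_i)^\top y)^2\mid\mathcal F_{t-m}]\le\|y\|_\Sigma^2+CN^{-10}\|y\|^2.\tag{15}$$
Define
$$R_t=1+\max_{k\le t}\|e_k\|_{L^2},\qquad\nu_t^2=\mathbb EF(e_t),\qquad Y_t=|\phi(s_t)^\top e_t|+|\phi(s_{t+1})^\top e_t|+\|e_t\|_\Sigma .$$
Using (15) with $y=e_{t-m}$, and then (2), we get $\|Y_t\|_{L^2}\le C_\gamma\nu_t+C\rho R_t$. Moreover, $\|g_t\|\le3+Y_t$, and both $\|\tilde A_te_t\|$ and $\|\tilde A_t^\top e_t\|$ are at most $2Y_t$.

Replacing $e_t$ by $e_{t-m}$ in $\langle\xi_t+\tilde A_te_t,e_t\rangle$ changes this quantity by at most $3\|\Delta_t\|+4Y_t\|\Delta_t\|+4\|\Delta_t\|^2$. After the replacement, its mean is at most $CN^{-10}R_t^2$. Hence
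$$\mathbb E\langle\xi_t+\tilde A_te_t,e_t\rangle\le\tfrac14\nu_t^2+3\rho R_t+C_\gamma\rho^2R_t^2 .$$
Expanding $\|e_t+\eta_tg_t\|^2$ gives, for $t\ge t_0(\gamma,\tau)$,
$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\eta_t\nu_t^2+t^{-1+o(1)}R_t+t^{-3/2+o(1)}R_t^2 .$$
Increase $t_0$ until the coefficients of $R_t^2$ sum to at most $1/4$. Up to time $t_0$ the iterates are deterministically $O(1)$. Summing the recursion gives
$$R_{2N}^2\le O(1)+N^{o(1)}R_{2N}+\tfrac12R_{2N}^2,$$
so $R_{2N}\le N^{o(1)}$. The same sum then gives $\sum_{t<2N}\eta_t\nu_t^2\le N^{o(1)}$. Over epoch $n$, therefore,
$$\sum_t\mathbb EY_t^2\le N^{1/2+o(1)}.\tag{16}$$

**Part (a).** The vectors $M_t\zeta_t$ and $M_j\zeta_j$ are orthogonal in $L^2$ when $|t-j|\ge m$. Also $\mathbb E\|\zeta_t\|^2\le4\mathbb EY_t^2$. Now use (16).

**Part (c).** The first claim follows from (16). For the second, write $e_t=e_{t-m}+\sum_{j=t-m}^{t-1}\eta_jg_j$. In the $j$th term of $\mu_t$, first condition $\tilde A_t$ on $\mathcal F_j$.

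**Part (b).** Write $e_t=e_{t-m}+\Delta_t$ and use (2) and (15). On every path, for all $y$,
$$|\langle y,\mu_t\rangle|\le C(\rho\|y\|_\Sigma+N^{-5}\|y\|)(1+\|e_{t-m}\|).$$
Since $x_{t+1}=x_t+\eta_t(\mu_t-Ax_t)$, Young's inequality and (2) give
$$\|x_{t+1}\|^2\le(1+N^{-5})\|x_t\|^2-\eta_tF(x_t)+C_\gamma\eta_t\rho^2(1+\|e_{t-m}\|)^2 .$$
As $x_N=0$, it follows that
$$\max_{N\le k\le2N}\mathbb E\|x_k\|^2+\sum_t\eta_t\mathbb EF(x_t)\le N^{-1/2+o(1)}.\tag{17}$$
Dividing by the smallest stepsize of the epoch proves (b). For $k=2N$, use $F(x)\le2\|x\|^2$.

**Inequality (14).** Unroll (11). By (12) and (13), the terms from $e_0$ and the $\xi_j$ have $L^2$ norm at most $1+C(\tau\sum_{j<t}\eta_j^2)^{1/2}$. By (a) and (17), the terms $\tilde A_je_j$ from a large epoch $n$ contribute at most $N^{-1/4+o(1)}$, which is summable in $n$. The earlier epochs contribute $O(1)$. ∎

## Appendix D. Upper Bounds: Proof of Theorem 4.2

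Let $2N\le T<4N$ with $n$ large, and put $\hat e=\hat\theta_T-\theta^*$. Sums over $t$ run over epoch $n$.

### D.1 The decreasing plan

By (14), $\|e_k\|_{L^2}\le C\sqrt n$ for $k\le2N$. Summing (11) gives
$$A\hat e=\frac{e_N-e_{2N}}{\eta_NN}+\frac1N\sum_t(\xi_t+\zeta_t+\mu_t).$$
By (13) and Lemma C.1(a) and (c),
$$\|A\hat e\|_{L^2}\le C\sqrt{\tau n/N}+C\sqrt{\tau/N}+N^{-3/4+o(1)}+C\tau\eta_N\le C\sqrt{\tau n/N}.$$
As in Lee and Orabona (2026), $F(\hat e)\le\|A\hat e\|\|\hat e\|\le\|A\hat e\|^2/\omega$. The first inequality and Cauchy–Schwarz give the robust bound. The second gives the fast bound. ∎

### D.2 The weights of the staggered plan

For $h>0$, define the influence of step $t$ at scale $h$ by
$$I_t(h)=\frac{\eta_t}h\sum_{k>t:\ S_k-S_t\le h}w_k .$$

**Lemma D.1.** For every $h>0$,
$$\sum_{k:\ S_k-S_N\le h}w_k\le\frac{4h}{\eta^+N},\qquad\max_tI_t(h)\le\frac{CL}N,\qquad\sum_tI_t(h)^2\le\frac{CG}N .$$

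*Proof.* A cycle of length $\Lambda$ has total weight $\Lambda/N$. Its first quarter comes before its weighted iterates and increases $S$ by $\eta^+\Lambda/4$. So the cycles that start at or after time $t$ put weight at most $4h/(\eta^+N)$ on iterates with $S_k-S_t\le h$. This proves the first claim. It also shows that later cycles contribute at most $4/N$ to $I_t(h)$.

It remains to bound the contribution of the cycle that contains $t$. If $t$ is in its second half, at most $h/\eta^-$ of its iterates are counted, each with weight at most $4/N$. The contribution is then at most $4/N$.

Now let $t$ be in the first half, and let $k_0$ be the first weighted iterate of the cycle. The contribution is zero unless $S_{k_0}-S_t\le h$. Between $t$ and $k_0$ there are at least $\Lambda/(4L)$ steps of size at least $\eta_t/2$. The third quarter of the cycle also lies between them. So a nonzero contribution requires
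$$\eta_t\le8Lh/\Lambda\qquad\text{and}\qquad h\ge\eta^-\Lambda/4 .$$
Each such contribution is at most $\eta_t\Lambda/(hN)\le N^{-1}\min\{8L,\ \eta^+\Lambda/h\}$. This proves the second claim.

Within one cycle, the stepsizes of these times sum to at most $h$, so their contributions sum to at most $\Lambda/N$. The sum of the squared contributions is therefore at most $8L\Lambda/N^2$ if $h\in[\eta^-\Lambda/4,\ \eta^+\Lambda]$, and at most $\Lambda/N^2$ otherwise.

Since $4\cdot2^L<4^L$, these intervals are disjoint for different groups. The cycles of one group have total length $N/G$. Hence $\sum_tI_t(h)^2\le C(1+L/G)/N\le CG/N$. ∎

### D.3 The error of the staggered plan

**Reduction to Lemma D.1.** Let $A_\circ=((A+A^\top)/2)^{1/2}$, so that $F(x)=\|A_\circ x\|^2$. The inequalities (2) extend to complex vectors. So every $z$ in the numerical range of $A$ satisfies
$$|z|\le\frac{2\operatorname{Re}z}{1-\gamma},\qquad|z|^2\le2\operatorname{Re}z .$$
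In particular, $|z|\le2$ and $|1-\eta_tz|^2\le1-\eta_t\operatorname{Re}z$. Lemma E.2(c) then gives
$$\|A\Gamma_{j,k}\|\le\frac C{(1-\gamma)(1+S_k-S_j)}.$$
Put $\psi(h)=h^{-1/2}e^{-\omega h/4}$. Since $\|A_\circ\Gamma\|^2\le\|A\Gamma\|\|\Gamma\|$, inequality (12) gives, for $k>t$,
$$\max\{\|A_\circ\Gamma_{t,k}\|,\ \|A_\circ\Gamma_{t+1,k}\|\}\le C(1-\gamma)^{-1/2}\,\psi(S_k-S_t).$$

Unrolling (11) from time $N$,
$$A_\circ\hat e=Pe_N+\sum_tM_t(\xi_t+\zeta_t+\mu_t),\tag{18}$$
where $P=\sum_kw_kA_\circ\Gamma_{N,k}$ and $M_t=\eta_t\sum_{k>t}w_kA_\circ\Gamma_{t+1,k}$. Writing $\psi(s)=\int_s^\infty|\psi'|$, we obtain
$$\|M_t\|\le\frac C{\sqrt{1-\gamma}}\int_0^\infty h|\psi'(h)|\,I_t(h)\,dh,\qquad\int_0^\infty h|\psi'(h)|\,dh=\sqrt{4\pi/\omega}.$$
The matrix $P$ is bounded in the same way, using the first claim of Lemma D.1. With $\Omega_0=1/((1-\gamma)\omega)$, Minkowski's inequality and Lemma D.1 give
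$$\|P\|^2\le\frac{C\Omega_0}{(\eta^+N)^2},\qquad\sum_t\|M_t\|^2\le\frac{C\Omega_0G}N,\qquad\max_t\|M_t\|^2\le\frac{C\Omega_0L^2}{N^2}.\tag{19}$$
We now show that each of the four terms in (18) has second moment at most $C\Omega_0\tau n^{1/3}/N$.

**Error at the start of the epoch.** By concavity, $n^{2/3}-j^{2/3}\ge\frac23n^{-1/3}(n-j)$ for $j\le n$. Hence
$$\sum_{k<2N}\eta_k^2\le C+\sum_{j\le n}2^{j^{2/3}/20}\le Cn^{1/3}2^{n^{2/3}/20}=Cn^{1/3}N(\eta^+)^2 .$$
By (14),
$$\mathbb E\|e_k\|^2\le C\tau n^{1/3}N(\eta^+)^2\qquad(k\le2N).\tag{20}$$
Together with (19), this bounds the term $Pe_N$.

**Centered noise.** The $\xi_t$ term is bounded by (13), (19) and $G\le n^{1/3}$. By Lemma C.1(a) and (19), the $\zeta_t$ term has second moment at most $\Omega_0N^{-3/2+o(1)}$.

**Bias when $\omega\le N^{-1/8}$.** We have $\sum_tM_t\mu_t=A_\circ\sum_kw_kx_k$ and $w_k\le4/N$. By convexity of $F$ and Lemma C.1(b), the second moment is at most $N^{-1+o(1)}\le\Omega_0N^{-9/8+o(1)}$.

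**Bias when $\omega>N^{-1/8}$.** Call $t$ *quiet* if $t-m,\dots,t$ all lie in the second half of one cycle.

Every cycle has length $\Lambda\ge N^{3/4}/G$. So if $t$ is not quiet, every weighted iterate $k>t$ satisfies
$$S_k-S_{t+1}\ge\eta^-(\Lambda/4-m)\ge N^{1/4-o(1)} .$$
By (12), $\|M_t\|\le\exp(-N^{1/8-o(1)})$. Since $\|\mu_t\|_{L^2}\le N^{o(1)}$, these times contribute $o(1/N)$ in $L^2$.

If $t$ is quiet, Lemma C.1(c) and (20) give
$$\|\mu_t\|_{L^2}=O\big(n^{1/6}\,2^{n^{2/3}/20-L}\,N^{-1/2}\big)=o(N^{-1/2}),$$
because $L\ge n^{2/3}/16$. By Cauchy–Schwarz and (19), the quiet times contribute $o(\sqrt{\Omega_0G/N})$ in $L^2$.

Adding the four terms gives $\mathbb EF(\hat e)\le C\Omega_0\tau n^{1/3}/N$, which is part 1 of Theorem 4.2. ∎

## Appendix E. Technical Lemmas

**Lemma E.1 (Anti-concentration).**

(a) If $Y\in[0,1]$ and $\mathbb EY\ge y$, then $\mathbb P(Y\ge y/2)\ge y/2$.

(b) If $X=\sum_i\sigma_iv_i$ with independent uniform signs $\sigma_i$ and fixed vectors $v_i$, then $\mathbb P(\|X\|^2\ge\frac12\sum_i\|v_i\|^2)\ge1/12$.

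*Proof.* Part (a) follows from $\mathbb EY\le y/2+\mathbb P(Y\ge y/2)$. For (b), expanding the square gives $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$, and the Paley–Zygmund inequality applies. ∎

**Lemma E.2 (Known results).**

(a) *Hardy's inequality.* For $y_j\ge0$, we have $\sum_{n=1}^N\big(\frac1n\sum_{j=0}^{n-1}y_j\big)^2\le4\sum_{j=0}^{N-1}y_j^2$.

(b) *Vitali's covering lemma.* A finite family of intervals has a disjoint subfamily whose total length is at least one third of the length of the union.

(c) *Crouzeix and Palencia (2017).* For every square matrix $A$ and polynomial $p$,
$$\|p(A)\|\le(1+\sqrt2)\max\{|p(x^*Ax)|:\ x\in\mathbb C^d,\ \|x\|=1\}.$$
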